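\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eqdf}{\triangleq}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\paths}{\text{\textit{paths}}}
\newcommand{\mainn}{\textsc{Main}}
\newcommand{\batch}{\textsc{RouteBatch}}
\newcommand{\route}{\textsc{Route}}
\newcommand{\stab}{\textsc{Stabilize}}
\newcommand{\attack}{\textsc{Attack}}

\begin{document}

\title{Load versus Rerouting: sublogarithmic online routing of virtual circuits with unknown polynomial durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual circuits with unknown durations can be routed online in an $n$-vertex graph with competitive ratio $O(\log n)$, using $O(\log n)$ reroutes per request~\cite{AAPW01,EM13}. We extend this theorem to a trade-off that goes below the logarithm. For unit demands, capacities at least one, and polynomially bounded durations, a deterministic algorithm with $O(\log^{1+\varepsilon}n)$ reroutes per request has ratio $O(\log n/\log\log\log n)$ against a splittable optimum. With unrestricted computation, the ratio against an unsplittable optimum is $O(\log n/\log\log n)$. In directed graphs, both ratios are optimal among deterministic algorithms with polylogarithmically many reroutes per request. For unrestricted durations in directed graphs, we prove that neither bound of the original theorem can be improved. In particular, ratio $O(\log n)$ requires $\Omega(\log n)$ reroutes of some request.
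\end{abstract}

\section{Introduction}
In online routing of virtual circuits, requests for paths in a capacitated graph arrive and depart over time. Each request must be given a path on arrival, when its departure time is still unknown. The objective is to keep the maximum edge load small. The algorithm may \emph{reroute} a request, that is, move it to another path. Since this interrupts a connection, no request should be rerouted often.

Awerbuch et al.~\cite{AAPW01} designed an $O(\log n)$-competitive algorithm that reroutes each request $O(\log n)$ times, where $n$ is the number of vertices. Even and Medina~\cite{EM13} analyzed this algorithm by the primal-dual method. Their main theorem gives the same two bounds against an optimum that may split requests and reroute them at will. We know of no later improvement of either bound for general graphs. The related results known to us count reassignments in total, and not per request. They include constant ratios for special cases of machine load balancing~\cite{Wes00,KLS23}, bounds relative to the recourse of an offline algorithm~\cite{BBLS23}, and recent progress on dynamic edge orientation~\cite{HW26}.

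We ask whether the two logarithms are needed. The answer depends on the maximum \emph{lifetime} $D$, which is the largest number of arrivals during the life of one request. For every integer $K\geq 2$ we give a deterministic algorithm that is not told $D$ (Theorem~\ref{thm:main}). As in~\cite{EM13}, demands are unit, capacities are at least one, and the optimal load is normalized to at most one. With $K=2$ we recover the theorem of~\cite{AAPW01,EM13} for all inputs, and both bounds drop to $o(\log n)$ if $D=n^{o(1)}$. With $K\approx\log^{\varepsilon}n$ and $D=n^{O(1)}$, each request is rerouted $O(\log^{1+\varepsilon}n)$ times and the ratio is
\[
O\!\left(\frac{\log n}{\log\log\log n}\right).
\]
This improves to $O(\log n/\log\log n)$ if the capacities are at least $\log\log n$, or if the optimum is unsplittable and running time is ignored. If the capacities are polynomial and reroutes are averaged over the requests, then these bounds hold for arbitrary lifetimes (Corollary~\ref{coro:avg}).

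We also prove lower bounds for directed graphs. The ratios above are tight for deterministic algorithms, the triple logarithm included. So is the whole trade-off, whenever $D\geq n$ and at least $\log^{1+\varepsilon}n$ reroutes per request are allowed (Theorem~\ref{thm:load}). A dependence on $D$ is unavoidable: if lifetimes are unrestricted, no finite number of reroutes per request yields ratio $o(\log n)$. In that setting we determine the number $R$ of reroutes needed for any ratio $H\geq 12\log n$, namely, $R+1=\Theta(1+\log n/\log(H/\log n))$. This bound holds for randomized algorithms as well (Theorem~\ref{thm:budget} and Corollary~\ref{coro:budget}).

Our algorithm combines three known ideas. Recent requests are rerouted in batches, on a schedule taken from the dynamization technique of Bentley and Saxe~\cite{BS80}. Such schedules were used to bound recourse by Barba et al.~\cite{BCK17} for graph coloring, and by Haeupler and Paramonov~\cite{HP26}, who maintain random assignments with a logarithmic loss in load. Batches are rounded by Raghavan's derandomization~\cite{Rag88} of randomized rounding~\cite{RT87}. Here one potential is shared by all the batches, so the rounding loss is not paid separately for each. Requests that live very long are handed over to the algorithm of~\cite{AAPW01}.

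The first lower bound uses nested choices, in the spirit of the online lower bound of Aspnes et al.~\cite{AAF97} and the integrality gap of Leighton, Rao and Srinivasan~\cite{LRS98}. The second extends the lower bound of Azar, Broder and Karlin~\cite{ABK94} for temporary tasks from no reassignments to any number of them. Its step of joining trees that look alike also appears in~\cite{BCK17}.

\section{Problem Definition}
\subsection{Requests, Loads, and Lifetimes}
We use the model of~\cite{EM13}. The network is a simple graph $G=(V,E)$, directed or undirected, without isolated vertices. It has $n$ vertices, $m$ edges, and capacities $c_e\geq 1$. Logarithms are to base $2$, and
\[
L\eqdf\lceil\log(2m)\rceil=\Theta(\log n)\:.
\]
Note that $L\leq 3\log n$ for $n\geq 4$.

The input $\sigma$ is a finite sequence of events, each being the arrival or the departure of one request. The $k$th request to arrive is denoted by $r_k$. It specifies two distinct vertices $s_k,d_k$, and $\Gamma_k$ is the set of simple paths from $s_k$ to $d_k$. A request is \emph{alive} from its arrival until its departure, and during this period it must hold a path in $\Gamma_k$. For a multiset $A$ of paths, $\paths(e,A)$ is the number of paths in $A$ that contain $e$, and the \emph{load} of $e$ is $\paths(e,A)/c_e$. Loads are measured after each event has been processed. The load of an algorithm is the maximum over all edges and events.

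A \emph{splittable routing} assigns to each request $r_j$ a probability distribution $f_j$ on $\Gamma_j$. We write $f_j(e)\eqdf\sum_{p\ni e}f_j(p)$, so the load of $e$ is $\sum_j f_j(e)/c_e$. The input is \emph{feasible} if, after every event, the alive requests have a splittable routing of load at most one. It is \emph{integrally feasible} if these routings can be chosen with one path per request. The routings at different times may be unrelated. As in~\cite{EM13}, the competitive ratio is expressed as a bound on the load for feasible inputs (see also Remark~\ref{rem:doubling}).

The \emph{lifetime} $D_j$ of $r_j$ is the number of arrivals, its own included, that occur while it is alive. Thus $r_j$ is alive at the $k$th arrival if and only if $j\leq k<j+D_j$. Let $D\eqdf\max_j D_j$. With one event per time step, the lifetime of a request is at most its duration. A bound on $D$ does not restrict the length of the input.

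\subsection{Rerouting Budgets}
While processing an event, an online algorithm may replace the paths of alive requests. Each replacement is a \emph{reroute}. The algorithm has \emph{budget} $R$ if no request is rerouted more than $R$ times.

\section{The Online Algorithm $\alg_K$}
Fix an integer $K\geq 2$. Request $r_j$ is \emph{young} when it arrives. It becomes \emph{old} if it is still alive at arrival number $j+K^L$. Both terms refer to alive requests only. The two kinds of requests are routed independently, each kind ignoring the load of the other. The listing appears in Algorithm~\ref{alg:alg}.

\paragraph{Young requests.}
For $k\geq 1$, let $\nu(k)$ be the largest $i$ such that $K^i$ divides $k$. Let $\pi(k)$ be the number obtained from $k$ by replacing its lowest nonzero base-$K$ digit by zero. The \emph{batch} $B_k$ consists of the requests $r_j$ with $\pi(k)<j\leq k$ that are young at the $k$th arrival. This batch is routed from scratch, and the other young requests keep their paths. The algorithm also records a \emph{depth} $\delta_k$, which bounds the number of batches that share the network.

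The paths are chosen according to the following potential:
\[
\Psi_\delta(A)\eqdf\sum_{\theta=1}^{L}3^{-\theta\delta}\sum_{e\in E}\left(1+\frac{\theta}{c_e}\right)^{\paths(e,A)}.
\]
The best value of $\theta$ depends on $D$, and summing over $\theta$ frees the algorithm from knowing it. Procedure \batch\ computes a splittable routing $f$ of the batch and fixes the paths one at a time. If $B$ is the set of requests whose paths are not fixed yet, it estimates the final potential by
\[
U_\delta(A,B)\eqdf\sum_{\theta=1}^{L}3^{-\theta\delta}\sum_{e\in E}\left(1+\frac{\theta}{c_e}\right)^{\paths(e,A)}\prod_{r_j\in B}\left(1+\frac{\theta f_j(e)}{c_e}\right).
\]

\paragraph{Old requests.}
Procedures \route\ and \stab\ are the algorithm of~\cite{AAPW01,EM13}, written with two parameters $\beta$ and $\tau$. In $\alg_K$ we set $\beta=2$ and $\tau=1/4$. If $A^{\mathrm{old}}$ denotes the current paths of the old requests, then
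\[
x_e\eqdf\left(1+\frac{\tau}{c_e}\right)^{\paths(e,A^{\mathrm{old}})},\qquad w(p)\eqdf\sum_{e\in p}\frac{x_e}{c_e}\:.
\]
For each old request $r_j$, the variable $y_j$ stores the weight that its path had just before it was allocated.

\paragraph{The exact variant.}
For integrally feasible inputs we also consider the algorithm $\alg_K^*$. It differs from $\alg_K$ only in \batch, which now finds, by exhaustive search, paths for the batch whose own load is at most one.

\begin{algorithm}[t]
\footnotesize
\underline{\mainn$(\sigma_t)$}
\begin{algorithmic}[1]
\IF{$\sigma_t$ is the arrival of $r_k$}
\STATE \textbf{if} $j\eqdf k-K^L\geq 1$ and $r_j$ is alive \textbf{then} remove its path, declare it old, and call \route$(r_j)$.\label{line:handover}
\STATE Remove the paths of the requests in $B_k$. Let $A$ be the paths of the other young requests.\label{line:A}
\STATE \textbf{if} $A=\emptyset$ \textbf{then} $\delta_k\leftarrow 1$ \textbf{else} $\delta_k\leftarrow\delta_{\pi(k)}+1$.
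\STATE Call \batch$(A,B_k,\delta_k)$.
\ELSE
\STATE Remove the path of the departing request. If it was old, call \stab.
\ENDIF
\end{algorithmic}
\smallskip
\underline{\batch$(A,B,\delta)$}
\begin{algorithmic}[1]
\STATE Compute a splittable routing $f$ of $B$ with load at most one and at most $m$ paths per request.
\WHILE{$B\neq\emptyset$}
\STATE Remove some request $r_j$ from $B$.
\STATE Allocate to $r_j$ a path $p$ with $f_j(p)>0$ that minimizes $U_\delta(A\cup\{p\},B)$, and add $p$ to $A$.
\ENDWHILE
\end{algorithmic}
\smallskip
\underline{\route$(r_j)$}
\begin{algorithmic}[1]
\STATE Let $p\in\Gamma_j$ minimize $w(p)$. Set $y_j\leftarrow w(p)$, and then allocate $p$ to $r_j$.
\end{algorithmic}
\smallskip
\underline{\stab}
\begin{algorithmic}[1]
\WHILE{some old $r_j$ has a path $p\in\Gamma_j$ with $w(p)<y_j/\beta$}
\STATE Remove the path of $r_j$ and call \route$(r_j)$.
\ENDWHILE
\end{algorithmic}
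\caption{$\alg_K$: the procedure \mainn\ is invoked for every event $\sigma_t$.}\label{alg:alg}
\end{algorithm}

\section{Analysis of $\alg_K$}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Let $K\geq 2$ be an integer, let $\sigma$ be a feasible input with maximum lifetime $D$, and let
\[
h\eqdf 1+\min\{\lceil\log_K D\rceil,\,L\}\:.
\]
\begin{enumerate}
\item Under $\alg_K$, the load of every edge $e$ is at most
\[
\frac{12L}{c_e\log\left(1+\frac{L}{h\,c_e}\right)}\:.
\]
This is at most $12L/\log(1+L/h)$, and also at most $12\max\{h,L/c_e\}$.
\item If $\sigma$ is integrally feasible, then the load of $\alg_K^*$ is at most $5h$.
\item In both cases, request $r_j$ is rerouted at most $K\cdot\min\{\lceil\log_K D_j\rceil,L\}$ times.
\end{enumerate}
\end{theorem}

For rational capacities, $\alg_K$ processes an event in time polynomial in the input read so far, since $f$ is obtained by linear programming and flow decomposition. As $h\leq L+1$, the case $K=2$ contains the main theorem of~\cite{EM13}. The choice $K=\lceil\log^{\varepsilon}n\rceil$ gives $h=O(\log n/\log\log n)$ for polynomial lifetimes, and hence the following.

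\begin{coro}\label{coro:poly}
Fix $\varepsilon>0$ and consider feasible inputs with $D=n^{O(1)}$. A budget of $O(\log^{1+\varepsilon}n)$ suffices for load $O(\log n/\log\log\log n)$ in polynomial time. The load is $O(\log n/\log\log n)$ if all capacities are at least $\log\log n$, or if the input is integrally feasible and the exact variant is used.
\end{coro}

Section~\ref{sec:schedule} collects properties of the batches. Sections~\ref{sec:young} and~\ref{sec:old} deal with young and old requests, respectively. These parts are combined in Section~\ref{sec:main}.

\subsection{The Schedule of the Batches}\label{sec:schedule}
\begin{lemma}\label{lemma:digits}
For every $k\geq 1$:
\begin{enumerate}
\item[(a)] $k-\pi(k)\geq K^{\nu(k)}$, and if $\pi(k)>0$, then $\nu(\pi(k))>\nu(k)$.
\item[(b)] If $\pi(k)<k'\leq k$, then $\pi(k')\geq\pi(k)$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] For every $i$, a request belongs to at most $K-1$ batches $B_k$ with $\nu(k)=i$.
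\end{enumerate}
\end{lemma}
\begin{proof}
Let $i=\nu(k)$. Then $\pi(k)$ is the largest multiple of $K^{i+1}$ below $k$, and $k=\pi(k)+aK^i$ for some $1\leq a\leq K-1$. This gives~(a). In~(b), we have $0<k'-\pi(k)<K^{i+1}$. So the lowest nonzero digit of $k'$ is a digit of $k'-\pi(k)$, and erasing it leaves at least $\pi(k)$. For~(c), if $\pi(k)<j\leq k$, then $\pi(k)$ is also the largest multiple of $K^{i+1}$ below $j$. Thus $j$ and $i$ determine $\pi(k)$, and only $a$ remains to be chosen.
\end{proof}

\subsection{Bounding the Load of the Young Requests}\label{sec:young}
Let $A_k$ denote the paths of the young requests right after the $k$th arrival is processed. Our goal is the next lemma.

\begin{lemma}\label{lemma:young}
If $\sigma$ is feasible, then $\alg_K$ satisfies $\Psi_h(A_k)\leq Lm$ for every $k$.
\end{lemma}

We first show that depths are small, and that a batch costs only one unit of depth.

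\begin{lemma}\label{lemma:depth}
For every $k$, $\delta_k\leq h$. If the multiset $A$ in Line~\ref{line:A} of \mainn\ is nonempty at the $k$th arrival, then $\pi(k)\geq 1$ and $A\subseteq A_{\pi(k)}$.
\end{lemma}
\begin{proof}
The paths in $A$ belong to young requests of index at most $\pi(k)$. These requests were already young at arrival $\pi(k)$. By Lemma~\ref{lemma:digits}(b), they belong to none of the batches $B_{\pi(k)+1},\ldots,B_k$, so their paths have not changed since. This proves the second claim.

A request $r_j$ that is young after Line~\ref{line:handover} satisfies $k-j<\min\{D,K^L\}\leq K^{h-1}$. If $\nu(k)\geq h-1$, then Lemma~\ref{lemma:digits}(a) gives $j>\pi(k)$, and hence $A=\emptyset$ and $\delta_k=1$. In general, either $\delta_k=1$, or $\delta_k=\delta_{\pi(k)}+1$ and $\nu(\pi(k))>\nu(k)$. By induction on $k$, we obtain $\delta_k\leq\max\{1,h-\nu(k)\}$.
\end{proof}

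\begin{lemma}\label{lemma:round}
If $B$ has a splittable routing of load at most one, then the paths $P$ allocated by \batch$(A,B,\delta)$ satisfy $\Psi_\delta(A\cup P)\leq\Psi_{\delta-1}(A)$.
\end{lemma}
\begin{proof}
For every $e$ and $\theta$,
\[
\prod_{r_j\in B}\left(1+\frac{\theta f_j(e)}{c_e}\right)\leq\exp\Bigg(\theta\sum_{r_j\in B}\frac{f_j(e)}{c_e}\Bigg)\leq 3^{\theta}.
\]
So initially $U_\delta(A,B)\leq\Psi_{\delta-1}(A)$. Fixing a path $p$ for $r_j$ replaces the factor $1+\theta f_j(e)/c_e$ by $1+\theta/c_e$ if $e\in p$, and by $1$ otherwise. If $p$ is drawn from $f_j$, then the expectation of the new factor equals the previous factor. By linearity, the minimizing path does not increase $U_\delta$. The final value is $U_\delta(A\cup P,\emptyset)=\Psi_\delta(A\cup P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:young}]
We show by induction on $k$ that $\Psi_{\delta_k}(A_k)\leq Lm$. The requests of $B_k$ are alive simultaneously, so Lemma~\ref{lemma:round} applies and gives $\Psi_{\delta_k}(A_k)\leq\Psi_{\delta_k-1}(A)$. If $A=\emptyset$, then the right-hand side is $\Psi_0(\emptyset)=Lm$. Otherwise, $\delta_k-1=\delta_{\pi(k)}$ and $A\subseteq A_{\pi(k)}$. Deleting paths does not increase the potential, so the right-hand side is at most $\Psi_{\delta_{\pi(k)}}(A_{\pi(k)})\leq Lm$. Finally, $\Psi_\delta$ decreases with $\delta$, and $\delta_k\leq h$.
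\end{proof}

\subsection{Bounding the Load of the Old Requests}\label{sec:old}
The next lemma is the result of~\cite{AAPW01,EM13} with its constants turned into parameters. We include a proof because other values of the parameters are needed in Section~\ref{sec:lower}.

\begin{lemma}\label{lemma:old}
Let $\beta>1$ and $\tau>0$ satisfy $\beta\tau<1$, and let $M\eqdf m/(1-\beta\tau)$. Suppose that a feasible input is served by calling \route\ upon arrivals and \stab\ upon departures. Then the load is at most $\log M/\log(1+\tau)$, and each request is rerouted fewer than $\log_\beta M$ times.
\end{lemma}
\begin{proof}
Let $\omega_j\eqdf\min_{p\in\Gamma_j}\sum_{e\in p}1/c_e>0$. Since $x_e\geq 1$, we always have $y_j\geq\omega_j$. Each reroute of $r_j$ divides $y_j$ by more than $\beta$, so \stab\ terminates. Arrivals only increase weights. Hence, after every event, $y_j\leq\beta w(p)$ for every alive $r_j$ and every $p\in\Gamma_j$. Let $X\eqdf\sum_e x_e$, and let $f$ be a splittable routing of the alive requests with load at most one. Summing over these requests,
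\begin{equation}\label{eq:dual}
\sum_j y_j\leq\beta\sum_j\sum_{p\in\Gamma_j}f_j(p)\,w(p)=\beta\sum_e x_e\sum_j\frac{f_j(e)}{c_e}\leq\beta X\:.
\end{equation}

Next, fix an edge $e$, and order the $u$ requests that use it by the time at which they were last routed. When the $i$th of them was routed, the preceding ones were already on $e$. So the total contribution of $e$ to $\sum_j y_j$ is at least
\[
\sum_{i=1}^{u}\frac{1}{c_e}\left(1+\frac{\tau}{c_e}\right)^{i-1}=\frac{x_e-1}{\tau}\:.
\]
Together with~\eqref{eq:dual}, this gives $X-m\leq\beta\tau X$, that is, $X\leq M$. Since $c_e\geq 1$, Bernoulli's inequality gives $(1+\tau)^{u/c_e}\leq x_e\leq M$, which bounds the load. Finally, $X\leq M$ holds just before $r_j$ arrives, so the first value of $y_j$ is at most $M\omega_j$. The bound on the reroutes follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
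The old requests form a feasible input of their own, in which a request arrives when it becomes old. By Lemma~\ref{lemma:old} with $M=2m$, their load is at most $L/\log(5/4)\leq 4L$, and \stab\ reroutes each of them at most $L-1$ times. Old requests exist only if $D>K^L$, in which case $h=L+1$. The load of the young requests can grow only at arrivals, so it suffices to bound the load of each $A_k$.

\medskip\noindent
\emph{Part 1.} Let $\theta=\lceil L/h\rceil$. Then $1\leq\theta\leq L$ and $\theta h\leq L+h-1\leq 2L$. Keeping only the term of $\theta$ and $e$ in Lemma~\ref{lemma:young}, we get
\[
\paths(e,A_k)\cdot\log\left(1+\frac{\theta}{c_e}\right)\leq\log(Lm)+\theta h\log 3\leq 6L\:.
\]
Let $\gamma_e\eqdf c_e\log(1+L/(hc_e))$. The young requests thus put load at most $6L/\gamma_e$ on $e$. If there are old requests, then $\gamma_e\leq L/(h\ln 2)<3/2$, so their load is at most $4L\leq 6L/\gamma_e$. The total is at most $12L/\gamma_e$. For the two simpler bounds, note that $\gamma_e\geq\log(1+L/h)$ by Bernoulli's inequality, and that $\gamma_e\geq\min\{c_e,L/h\}$ because $\log(1+x)\geq\min\{1,x\}$ for $x\geq 0$.

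\medskip\noindent
\emph{Part 2.} Lemma~\ref{lemma:depth} does not depend on how batches are routed. In $\alg_K^*$ a batch adds at most one to the load of $A$. By induction, the load of $A_k$ is at most $\delta_k\leq h$. Old requests, if there are any, add at most $4L\leq 4h$.

\medskip\noindent
\emph{Part 3.} Let $\ell=\min\{\lceil\log_K D_j\rceil,L\}$. Request $r_j$ is young during at most $K^\ell$ consecutive arrivals, and at most one of these has $\nu(k)\geq\ell$. By Lemma~\ref{lemma:digits}(c), $r_j$ belongs to at most $(K-1)\ell+1$ batches. The first one, $B_j$, is not a reroute. If $r_j$ becomes old, then $\ell=L$, and it is rerouted once in Line~\ref{line:handover} and at most $L-1$ times afterwards. In either case the total is at most $K\ell$.
\end{proof}

If reroutes are averaged over the requests, then a bound on the capacities can replace the bound on the lifetimes.

\begin{coro}\label{coro:avg}
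Let $\ell\eqdf\lceil\log_K\sum_e c_e\rceil$ and assume that $\ell\leq L$. There are deterministic algorithms that satisfy Parts 1 and 2 of Theorem~\ref{thm:main} with $h=\ell+1$, whatever the lifetimes, and make at most $(K-1)\ell+1$ reroutes per request on average. In particular, for polynomial capacities, Corollary~\ref{coro:poly} holds for all lifetimes if the budget is replaced by this average.
\end{coro}
\begin{proof}
Delete Line~\ref{line:handover}, so that all requests stay young, and redefine $\pi(k)=0$ whenever $\nu(k)\geq\ell$. Lemma~\ref{lemma:digits}(b) remains true, because for $\nu(k)<\ell$ the interval $(\pi(k),k]$ contains no multiple of $K^\ell$. Now $\delta_k=1$ whenever $\nu(k)\geq h-1$. This was the only use of $D$ in Lemma~\ref{lemma:depth}, so the load bounds follow as before.

Request $r_j$ belongs to at most $(K-1)\ell$ batches with $\nu(k)<\ell$, and to at most $D_j/K^\ell+1$ other batches. So it is rerouted at most $(K-1)\ell+D_j/K^\ell$ times. By feasibility, at most $\sum_e c_e\leq K^\ell$ requests are alive at any arrival. Hence the average of $D_j$ is at most $K^\ell$.
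\end{proof}

\begin{rem}\label{rem:doubling}
The feasibility assumption can be removed by the usual doubling, without additional reroutes. Let $\Lambda\geq 1$ be the least power of two for which the input so far is feasible with capacities $\Lambda c_e$. Whenever $\Lambda$ changes, start a new copy of $\alg_K$ with these capacities for the current and subsequent arrivals, and leave earlier requests in their copies. If $\lambda^*$ is the optimal splittable load, the total load is at most $4\max\{1,\lambda^*\}\cdot 12L/\log(1+L/h)$.
\end{rem}

\section{Lower Bounds}\label{sec:lower}
All graphs constructed in this section are directed and acyclic, with unit capacities. The running time of the online algorithm is unrestricted. The first theorem concerns the load.

\begin{theorem}\label{thm:load}
Consider a deterministic online algorithm with budget $R\geq 2$.
\begin{enumerate}
\item Let $D\geq n\geq 16$ and $\eta\eqdf\min\{\log n,\lceil\log D/\log R\rceil\}$. On graphs with at most $n$ vertices and inputs with at most $D$ requests, the algorithm incurs load at least
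\[
\frac{\log n}{8\log\left(1+\frac{\log n}{\eta}\right)}
\]
on some feasible input, and load at least $\eta/4$ on some integrally feasible input.
\item For every integer $q\geq 1$, the algorithm incurs load at least $q$ on some integrally feasible input in a graph with at most $6\cdot 2^q$ edges.
\end{enumerate}
\end{theorem}

Part 1 matches Theorem~\ref{thm:main} up to constant factors whenever $R\geq\log^{1+\varepsilon}n$ for a fixed $\varepsilon>0$ and $n$ is large. Indeed, take $K=\lfloor R/(3\log n)\rfloor$. Then $KL\leq R$ and $\log K=\Omega(\log R)$, so $h=O(\eta)$. It remains to note that $L/\log(1+L/h)$ increases in both $L$ and $h$, and is homogeneous of degree one. Part 2 shows that load $\log m-O(1)$ is unavoidable for every finite budget if lifetimes are unrestricted.

The second theorem concerns the budget.

\begin{theorem}\label{thm:budget}
Let $H\geq 1$ and $R\geq 0$ be integers, and let $Q\eqdf\binom{H+R+1}{R+1}$. There is a graph with at most $4Q^4$ vertices in which every deterministic online algorithm with budget $R$ incurs load greater than $H$ on some input. This input can be served offline with load one, without splitting or rerouting.
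\end{theorem}

\begin{coro}\label{coro:budget}
Let $n\geq 16$ and $H\geq 12\log n$. The least budget $R$ that guarantees load at most $H$ for all feasible inputs, with unrestricted lifetimes, in directed graphs with at most $n$ vertices satisfies
\[
R+1=\Theta\left(1+\frac{\log n}{\log(H/\log n)}\right).
\]
In particular, load $O(\log n)$ requires budget $\Omega(\log n)$. The same holds for randomized algorithms against an oblivious adversary, where $R$ bounds the expected number of reroutes of each request, and $H$ bounds the expected load of each edge at each time.
\end{coro}

\subsection{Proof of Theorem~\ref{thm:load}}
The theorem is obtained by setting the parameters in the following lemma.

\begin{lemma}\label{lemma:line}
Let $g,q\geq 1$ be integers, let $S\eqdf(g+1)^{gq}$, and let $J\eqdf\sum_{i=0}^{g-1}(g+1)^i$. There is a graph with at most $4S$ vertices and $6S$ edges in which every deterministic algorithm with budget $R$ incurs load at least $gq$ on a feasible input with at most $J^q(R+2)^{q-1}$ requests. If $g=1$, the input is integrally feasible.
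\end{lemma}
\begin{proof}
\emph{The graph.} Start with a directed path $a_1,b_1,a_2,b_2,\ldots,a_S,b_S$, called the \emph{spine}. Consider a complete $(g+1)$-ary tree of depth $gq$, with leaves numbered $1,\ldots,S$ from left to right. This tree is used only for indexing. If the leaves below a node $v$ are $i,\ldots,i'$, then the \emph{segment} of $v$ is the part of the spine from $a_i$ to $b_{i'}$. For every internal node $v$, add two vertices $s_v$ and $d_v$. For every child of $v$, add an edge from $s_v$ to the first vertex of the child's segment, and an edge from the last vertex of that segment to $d_v$. The tree has fewer than $S$ internal nodes, which gives the size bounds.

The \emph{request of $v$} asks for a path from $s_v$ to $d_v$. Such a path enters the spine at the start of the segment of a child of $v$, and it must traverse this entire segment. We say that the request \emph{points} to this child.

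\medskip\noindent
\emph{The input.} For $1\leq i\leq q$ and a node $v$ of height $gi$, the \emph{stage} of $v$ consists of the requests of the $J$ nodes at distance $0,\ldots,g-1$ below $v$. When they are all alive, following $g$ pointers from $v$ leads to a node of height $g(i-1)$, called the \emph{target}. The segment of the target is traversed by at least $g$ requests of the stage. The input is generated by \attack$(\text{root},q)$, where \attack$(v,i)$ does the following.
\begin{enumerate}
\item Issue the requests of the stage of $v$.
\item If $i>1$, let $v'$ be the current target and run \attack$(v',i-1)$. Repeat this step until a run ends during which no request of the stage of $v$ was rerouted.
\item Terminate the requests of the stage of $v$.
\end{enumerate}
Step 2 makes at most $RJ+1$ runs. So the maximum number $T_i$ of requests issued by \attack$(v,i)$ satisfies $T_1=J$ and $T_i\leq J+(RJ+1)T_{i-1}\leq(R+2)J\,T_{i-1}$, as required.

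We claim that at some time during \attack$(v,i)$, an edge in the segment of $v$ carries at least $gi$ requests issued by this call. For $i=1$ this happens at the end of Step 1. For $i>1$, apply induction to the last run in Step 2. Throughout that run, $g$ requests of the stage of $v$ traverse the whole segment of $v'$. The claim follows, and the load reaches $gq$.

\medskip\noindent
\emph{Feasibility.} At any time, the alive requests belong to the stages of the nodes $v_1,\ldots,v_t$ of the active calls, where $v_{i+1}$ lies $g$ levels below $v_i$. Every internal node $u$ has at least $g$ children that are not on the tree path from the root to $v_t$. Split the request of $u$, if alive, evenly among the segments of $g$ such children.

The flow of the stage of $v_i$ uses the spine only inside the segment of $v_i$. For $i<t$ it avoids the segment of $v_{i+1}$, since each chosen child is no deeper than $v_{i+1}$, and is neither $v_{i+1}$ nor an ancestor of it. Hence different stages use disjoint sets of spine edges. Within a stage, a spine edge receives at most $1/g$ from each of the $g$ levels. Every other edge is used by at most one request. So the load is at most one, and for $g=1$ no request is split.
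\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Part 2 is Lemma~\ref{lemma:line} with $g=1$. For Part 1, let $q=\lceil\eta/4\rceil$ and $x=(\log n)/(2q)$. Since $n\geq 16$, we have $x\geq 1$. Consider any integer $g\geq 1$ with $g\log(g+1)\leq x$. Then $S\leq\sqrt n$, so the graph has at most $4\sqrt n\leq n$ vertices. The integer $4(q-1)$ is smaller than $\eta$, and hence smaller than $\log D/\log R$. So the number of requests is at most
\[
J^q(R+2)^{q-1}\leq S\cdot R^{2(q-1)}\leq\sqrt n\cdot\sqrt D\leq D\:.
\]
Taking $g=1$ gives the bound for integrally feasible inputs.

Now take the largest admissible $g$. Then $g\leq x$ and $(g+1)\log(g+2)>x$, so $2g>x/\log(x+2)$. Since $x\leq 2(\log n)/\eta$ and $\eta\leq\log n$, we have $\log(x+2)\leq 2\log(1+(\log n)/\eta)$. Therefore,
\[
gq>\frac{\log n}{4\log(x+2)}\geq\frac{\log n}{8\log(1+(\log n)/\eta)}\:.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}
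The graph has $Q^2+1$ vertices called \emph{machines}, each with an edge to a common destination $d$. For every two machines $u,v$ there is a source $s_{uv}$ with edges to $u$ and $v$. The number of vertices is at most $(Q^2+1)^2\leq 4Q^4$. We view a request from $s_{uv}$ to $d$ as a \emph{link} between $u$ and $v$. The link is \emph{held} by the machine through which it is routed. The load of the edge $(u,d)$ is the number of links held by $u$.

A link \emph{moves} in an event if its holders before and after the event differ. Its \emph{rank} is the number of events in which it has moved, so ranks lie in $\{0,\ldots,R\}$. The adversary arranges the links in trees such that every move creates a tree of a higher type.

\paragraph{Types and trees.}
A \emph{type} is a vector $a=(a_R,\ldots,a_0)$ of nonnegative integers. Types are ordered lexicographically, with $a_R$ most significant. Let $\mathbf 1_i$ be the unit vector of coordinate $i$, and let $a^{>i}$ be obtained from $a$ by setting $a_i,\ldots,a_0$ to zero. A rooted tree of links is an \emph{$a$-tree} if, for every $i$, exactly $a_i$ children are attached to the root by links of rank $i$, the root holds these links, and the subtree of each of these children is an $a^{>i}$-tree. In particular, a $0$-tree is a single machine.

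\begin{proposition}\label{prop:trees}
Let $T$ be an $a$-tree.
\begin{enumerate}
\item[(a)] $T$ has $\prod_i(1+a_i)$ machines.
\item[(b)] Cutting the links of rank at most $i$ at the root leaves an $a^{>i}$-tree. All links in an $a^{>i}$-tree have rank greater than $i$.
\item[(c)] If a link of rank $i$ joins a parent $u$ to a child $v$ in $T$, then the subtree of $v$ has type $a^{>i}$, and the subtree of $u$ has a type $b$ with $b^{>i}=a^{>i}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part~(a) follows by induction from $1+\sum_i a_i\prod_{j>i}(1+a_j)=\prod_i(1+a_i)$. Part~(b) follows from the definition and the identity $(a^{>i})^{>j}=a^{>j}$ for $j\geq i$. For~(c), use induction on the depth of $u$. If $u$ is the root, then $b=a$. Otherwise $b=a^{>j}$, where $j$ is the rank of the link above $u$, and $j<i$ by~(b). In both cases $b^{>i}=a^{>i}$, and this is the type of the subtree of $v$.
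\end{proof}

\begin{lemma}\label{lemma:move}
Suppose that a nonempty set of links of an $a$-tree $T$ moves. With the new holders and ranks, $T$ contains an $a'$-tree for some $a'>a$.
\end{lemma}
\begin{proof}
Among the links that move, choose one whose previous rank $i$ is largest. Say it joins a parent $u$ to a child $v$. It is now held by $v$ and has rank $i+1\leq R$. By Proposition~\ref{prop:trees}, the subtree $T_v$ of $v$ was an $a^{>i}$-tree. In the subtree of $u$, cut the links at $u$ whose previous rank is at most $i+1$. This leaves an $a^{>i+1}$-tree $T_u$ that is disjoint from $T_v$.

All links of $T_u$ and $T_v$ had rank greater than $i$, so none of them moves. Attach $T_u$ below $v$ by the chosen link. The result is a tree rooted at $v$ of type $a^{>i}+\mathbf 1_{i+1}>a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The adversary stops as soon as the load exceeds $H$. Assume, for the sake of contradiction, that this never happens. Then every $a$-tree present after an event satisfies $\sum_i a_i\leq H$, and there are exactly $Q$ such types. Such a tree has at most $Q$ machines, since $\prod_i(1+a_i)$ counts the types that are coordinatewise at most $a$.

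The adversary maintains a collection of disjoint trees, initially $Q+1$ single machines. After every event, each tree in which links have moved is replaced by the tree given by Lemma~\ref{lemma:move}. At the start of a round, the collection has $Q+1$ trees, and they contain all the alive links. A round has three steps.
\begin{enumerate}
\item Choose two trees $T,T'$ of the same type $a$, and issue a link between their roots. Say that the root of $T$ holds it after the event. Cut $T'$ down to an $a^{>0}$-tree, and attach it to the root of $T$ by the new link, whose rank is $0$. With the holders and ranks that the earlier links had before the event, this is an $(a+\mathbf 1_0)$-tree. It replaces $T$ and $T'$. Then apply Lemma~\ref{lemma:move} to the moves made in this event.
\item As long as some alive link belongs to no tree of the collection, terminate such a link.
\item The collection now has $Q$ trees, which cover at most $Q^2$ machines. Add an uncovered machine as a $0$-tree.
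\end{enumerate}
Step 2 ends because each of its events decreases the number of alive links.

Number the $Q$ types in increasing order, and give a tree of the $i$th type the value $3^i$. Lemma~\ref{lemma:move} only increases values. Step 1 replaces two trees of value $3^i$ by a tree of value at least $3^{i+1}$. So the total value increases in every round. It is an integer bounded by $(Q+1)3^Q$, a contradiction.

It remains to serve the input offline. Regard a machine as a new vertex each time it is added as a $0$-tree, and consider the graph formed on these vertices by all the links issued so far, alive or not. By induction, distinct trees of the collection lie in distinct components of this graph. Every new link therefore joins two components, and the final graph is a forest. Root each component, and route each link through its endpoint farther from the root. Each vertex receives at most one link. A machine has no alive links when it is added in Step 3, so it never carries two alive links at once.
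\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:budget}]
For the upper bound, apply Lemma~\ref{lemma:old} with $\beta=H/(6\log n)\geq 2$ and $\tau=1/(2\beta)$. Then $M=2m$, the load is at most $L/\tau\leq H$, and each request is rerouted fewer than $L/\log\beta$ times.

For the lower bound, let $\lambda\eqdf\frac14\log(n/4)$ and $x\eqdf\lambda/(R+1)$. Theorem~\ref{thm:budget}, applied to $\lfloor H\rfloor$, implies that $4Q^4>n$. Since $Q\leq\big(3(1+\frac{H}{R+1})\big)^{R+1}$, it follows that
\[
2^x<3\left(1+\frac{xH}{\lambda}\right)\leq 3(1+x)\left(1+\frac H\lambda\right)\leq 6\cdot 2^{x/2}\left(1+\frac H\lambda\right).
\]
Hence $R+1>\lambda/\big(2\log(6+6H/\lambda)\big)$. Together with $R+1\geq 1$, this is the required bound.

Finally, consider a randomized algorithm on a graph of the above form. The probability that a given machine holds a given link is determined by the input so far. Define a deterministic algorithm as follows. It gives a new link to an endpoint whose probability is at least $1/2$, and it moves the link whenever the probability of the current holder drops below $1/3$. Its load is at most $3H$. Between a placement of a link and its next move, the probability of the holder drops by more than $1/6$, so the randomized algorithm reroutes the link with probability more than $1/6$ in this period. The deterministic algorithm thus has budget $\lfloor 6R\rfloor$, and the bound for deterministic algorithms applies to it.
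\end{proof}

\section{Discussion}
For directed graphs and unrestricted lifetimes, both logarithms in the theorem of~\cite{AAPW01,EM13} are necessary. The logarithm in the load, however, relies on an adversary that can wait until the algorithm stops rerouting. With polynomial lifetimes and a polylogarithmic budget of at least $\log^{1+\varepsilon}n$, it cannot wait that long. The optimal deterministic load is then $\Theta(\log n/\log\log\log n)$ on feasible inputs and $\Theta(\log n/\log\log n)$ on integrally feasible inputs.

Two cases remain open. The first is that of polynomial lifetimes and budgets below $\log^{1+\varepsilon}n$. Our proof of Theorem~\ref{thm:budget} gives no polynomial bound on the lifetimes, and we do not know whether load $o(\log n)$ can be achieved with budget $O(\log n)$ in this case. The second is that of undirected graphs, where Theorem~\ref{thm:main} holds but our lower bounds do not apply.

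\end{document}
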